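\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\ee}{\mathrm e}
\newcommand{\cB}{\mathcal B}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cT}{\mathcal T}
\newcommand{\cI}{\mathcal I}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{Optimal Convergence Rates of a Catching-Up Algorithm for Differential
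Inclusions with Maximally Monotone Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the convergence rate of the catching-up algorithm with approximate
projections for $\dot x\in f(x)-A(x)$ in $\R^n$, where $A$ is maximally monotone
and its regular part is evaluated explicitly. Cao and Saoud bounded the
trajectory error by $O(\sqrt{h+E})$, where $h$ is the largest of the steps
$h_k$, the $\varepsilon_k$ are the projection tolerances, and
$E=\sum_k\varepsilon_k/h_k$. Under the same hypotheses we prove the bound
$o(\sqrt h)+O(S)$, with $S=\sum_k\sqrt{\varepsilon_k}\le\sqrt{TE}$, uniformly
over meshes and selections. Thus, with exact projections, no fixed solution
attains the classical square-root rate, even when the iterates chatter. Both
terms are optimal: already for subdifferentials in the plane, $o(\sqrt h)$ cannot
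be replaced by any prescribed function of smaller order than $\sqrt h$. For
piecewise smooth operators whose switching functions have constant rank, we
obtain $O(h+S)$. When the rank condition fails at a single instant, the order can
be arbitrarily close to $1/2$, even for piecewise polynomial data. No growth or
dissipativity condition is needed.
\end{abstract}

\noindent\textbf{AMS classification.} Primary 34A60; Secondary 47H05, 65L20,
65L70, 49J53.

\section{Introduction}\label{sec:intro}

\subsection{Some background}

The square root of the step size is the standard error bound for time
discretizations of monotone evolutions. It appears for the resolvent scheme
in~\cite{CL} and for the explicit Euler scheme under a one-sided Lipschitz
condition in~\cite{DF}. For variants of Moreau's catching-up
algorithm~\cite{Moreau} it is obtained in~\cite{BV}, and approximate projections
are treated in~\cite{GV}.

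Better bounds are known under additional structure. Implicit schemes have order
one for subdifferentials~\cite{Rulla,NSV} and for Lipschitz perturbations of a
normal cone~\cite{BS}. Less is known when a discontinuous field is evaluated
explicitly. Order one then holds under the coordinatewise, or strengthened,
one-sided Lipschitz condition~\cite{LV,BF}. It also holds for the subgradient
flow of a maximum of finitely many affine functions, by the sensitivity estimate
of~\cite{STG}; see \cite[Corollary~2]{SG}. That estimate fails for general convex
functions \cite[Theorems~3 and~4]{SG}.

The work closest to ours is that of Cao and Saoud~\cite{CS}. They split a
maximally monotone operator on $\R^n$ into a normal cone, handled by an
approximate projection, and a possibly set-valued regular part, handled
explicitly. Their square-root estimate \cite[Theorem~6.1]{CS} is, to our
knowledge, the best available in this generality. Our purpose is to improve it
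without adding any hypothesis, and to show that the improved estimate is optimal.

\subsection{The problem and the scheme}

Let $A:\R^n\rightrightarrows\R^n$ be maximally monotone, let $C$ be the closure
of its domain, and suppose that $C$ has interior points. The canonical
decomposition $A=G+N_C$, recalled in Section~\ref{sec:prelim}, turns
$\dot x\in f(x)-A(x)$ into
\begin{equation}\label{eq:P}
\dot x(t)\in F(x(t))-N_C(x(t))\quad\text{for a.e. }t\in[0,T],\qquad x(0)=x_0\in C,
\end{equation}
with $F=f-G$. On a mesh $0=t_0<\dots<t_N=T$ with steps $h_k=t_{k+1}-t_k$, the
scheme of~\cite{CS} starts from $z_0\in C$ and computes
\begin{equation}\label{eq:scheme}
w_k\in F(z_k),\qquad z_{k+1}\in\proj_C^{\varepsilon_k}(z_k+h_kw_k),
\end{equation}
where $\proj_C^\varepsilon(y):=\{z\in C:\|z-y\|^2\le\dist(y,C)^2+\varepsilon\}$.
A \emph{run} $\mu$ is a choice of the mesh, the tolerances $\varepsilon_k\ge0$,
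the selections and the nodes. We write $x_\mu$ for the piecewise affine
interpolant of its nodes, and set
\[
h:=\max_kh_k,\qquad S:=\sum_k\sqrt{\varepsilon_k},\qquad
\delta:=\|z_0-x_0\|+S,\qquad E:=\sum_k\frac{\varepsilon_k}{h_k}.
\]
If the nodes and the solution lie in a compact convex set on which $F$ is
one-sided Lipschitz with constant $\ell\ge0$, then \cite[Theorem~6.1]{CS} states
that
\begin{equation}\label{eq:CS}
\|x_\mu-x\|_\infty\le \ee^{\ell T}\|z_0-x_0\|+K_T\sqrt{h+E},
\end{equation}
with $K_T$ independent of the run.

\subsection{Main results}

Under the hypotheses of~\eqref{eq:CS}, Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:intro-main}
\|x_\mu-x\|_\infty\le \ee^{\ell T}\bigl(\|z_0-x_0\|+S\bigr)+\omega(h+\delta)\sqrt h,
\qquad \lim_{r\downarrow0}\omega(r)=0,
\end{equation}
where $\omega$ is bounded and independent of the run. Since $S\le\sqrt{TE}$ by
the Cauchy--Schwarz inequality, this contains~\eqref{eq:CS} up to the value of
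$K_T$. The nodes also stay near the solution by themselves once $h+\delta$ is
small. So the growth and dissipativity conditions used in~\cite{CS} to confine
them can be dropped on any interval where the solution exists
(Corollary~\ref{cor:canonical}).

The passage from $E$ to $S$ is elementary, and parallels the summable-error
criterion of~\cite{Rock76}. The main point is the factor $\omega$. If the
selections converged strongly, the usual energy argument would produce such a
factor. But an explicit scheme chatters across the discontinuities of $F$, and
the consistency term in the squared error keeps the exact order $h$. We show that
the dissipation caused by the same chattering, which the usual argument discards,
cancels this term to leading order. The proof combines Young measures with a
doubling of the time variable in the manner of Kruzhkov~\cite{Kruzhkov}. Limit
measures were used in~\cite{BPR} to study the long-time oscillations of the
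subgradient method.

Estimate~\eqref{eq:intro-main} cannot be improved. Theorem~\ref{thm:lower} gives
convex functions on $\R^2$ for which $\omega$ tends to zero as slowly as we wish
along a sequence. For one of them, the subgradient method has error at least
$1/(24\sqrt N\log_2N)$ on \emph{every} mesh with $N\ge2$ steps. We also show that
$\omega$ must depend on the initial state, and that the result is false in
infinite dimension.

Finally, Theorem~\ref{thm:first} proves the first-order bound $O(h+\delta)$ when
the discontinuities are described by finitely many smooth functions satisfying a
constant rank condition. The switching surfaces may be curved and may intersect,
and the solution may reach, follow and leave them in any way. The proof uses a
norm adapted to the switching directions, an idea taken from the theory of the
Skorokhod problem~\cite{DI91,DI93,KV}. Theorem~\ref{thm:poly} shows that the rank
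condition cannot be omitted.

Sections~\ref{sec:prelim} and~\ref{sec:setting} contain the tools and the
assumptions, and Section~\ref{sec:energy} the basic energy bounds. The two upper
estimates are proved in Sections~\ref{sec:main} and~\ref{sec:first}, and the lower
bounds in Section~\ref{sec:sharp}. Section~\ref{sec:conc} lists some open
questions.

\section{Notation and preliminaries}\label{sec:prelim}

The Euclidean norm is $\|\cdot\|$, the closed unit ball is $\overline B$, and
$\|\cdot\|_\infty$ is the supremum norm on $[0,T]$. For a nonempty closed convex
set $C$, the normal cone mapping $N_C$ is monotone with closed graph, $\proj_C$
is nonexpansive, and $y-\proj_Cy\in N_C(\proj_Cy)$. The last property shows that
every $z\in\proj_C^\varepsilon(y)$ satisfies
\begin{equation}\label{eq:approx}
\|z-\proj_Cy\|^2\le\|z-y\|^2-\|\proj_Cy-y\|^2\le\varepsilon .
\end{equation}

Let $A$ and $C$ be as in the introduction. Let $A_0(y)$ be the set of limits of
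sequences $A(y_i)$, where $y_i\to y$ are interior points of $C$ at which $A$ is
single-valued, and let $G(y)$ be the closed convex hull of $A_0(y)$. Then
$A=G+N_C$ by \cite[Theorem~12.67]{RW}. In particular $G\subset A$, so $G$ is
monotone.

We use the fundamental theorem on Young measures in the following form.

\begin{proposition}[Young measures; see~\cite{Ball}]\label{prop:young}
Let $\cB$ be a compact subset of a Euclidean space, and let $q_j:(0,T)\to\cB$ be
measurable. There are a subsequence and a measurable family $(\nu_t)$ of
probability measures on $\cB$ such that, along the subsequence,
\[
\int_0^T\psi(t,q_j(t))\,dt\longrightarrow\int_0^T\!\!\int_\cB\psi(t,q)\,d\nu_t(q)\,dt
\]
for every bounded $\psi$ that is measurable in $t$ and continuous in $q$.
\end{proposition}

We write $g_I$ for the mean of a function $g$ over an interval $I$. If $g$ is
Bochner integrable on $(0,T)$ with values in a Banach space, and $I$ ranges over
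the cells of a partition of $[0,T]$, then
\begin{equation}\label{eq:means}
\sum_I\int_I\|g(t)-g_I\|\,dt\longrightarrow0\qquad\text{as }\max_I|I|\to0.
\end{equation}
This is clear for continuous $g$ and follows in general by density.

\section{Problem setting and framework}\label{sec:setting}

We work directly with~\eqref{eq:P}, where $C\subset\R^n$ is any nonempty closed
convex set.

\paragraph{Standing assumptions}
\begin{enumerate}[label=(H\arabic*),ref=H\arabic*,nosep]
\item\label{H1} \textbf{Regularity.} $F$ is upper semicontinuous on $C$, with
nonempty compact values.
\item\label{H2} \textbf{One-sided Lipschitz condition.} We are given a compact
set $K\subset C$, an absolutely continuous solution $x:[0,T]\to K$
of~\eqref{eq:P}, and $\ell\ge0$ such that
\[
\ip{w-w'}{y-y'}\le\ell\|y-y'\|^2\qquad(y,y'\in K,\ w\in F(y),\ w'\in F(y')).
\]
\end{enumerate}
Both are among the hypotheses of \cite[Theorem~6.1]{CS}. By~\eqref{H1}, $F$ has
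closed graph and there is $M>0$ with $F(y)\subset M\overline B$ for $y\in K$.

It is convenient to keep the drift and the normal together. For $q=(w,\eta)$ put
$\pi q:=w-\eta$ and $\|q\|_1:=\|w\|+\|\eta\|$, and define
\[
\cB:=M\overline B\times M\overline B,\qquad
\cQ(y):=F(y)\times\bigl(N_C(y)\cap M\overline B\bigr)\subset\cB\quad(y\in K).
\]

\paragraph{Additional assumption}
The following condition is required only for the first-order estimate.
\begin{enumerate}[label=(P),ref=P,nosep]
\item\label{P} \textbf{Switching functions of constant rank.} For each
$s\in[0,T]$ there are an open ball $U$ centered at $x(s)$, a constant $L>0$, and
a finite family $(c_i)_{i\in\cI}$ in $C^{1,1}(U)$ with two properties.
\begin{enumerate}[label=(P\arabic*),ref=P\arabic*,nosep]
\item\label{P1} For every $J\subset\cI$, the rank of $(\nabla c_i(y))_{i\in J}$
does not depend on $y\in U$.
\item\label{P2} Let $\Phi$ be either $F$ or $-N_C(\cdot)\cap M\overline B$. For
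$y,y'\in U\cap C$, $a\in\Phi(y)$ and $a'\in\Phi(y')$, there are real numbers
$\lambda_i$ such that
\[
\lambda_i\bigl(c_i(y)-c_i(y')\bigr)\ge0\ \ (i\in\cI),\qquad
\Bigl\|a-a'+\sum_i\lambda_i\nabla c_i(y')\Bigr\|\le L\|y-y'\|.
\]
\end{enumerate}
\end{enumerate}
Property~\eqref{P1} is Janin's constant rank condition~\cite{Janin}. When the
$c_i$ are the coordinate functions, \eqref{P2} is an all-pairs form of the
strengthened one-sided Lipschitz condition of~\cite{LV}. For the usual piecewise
smooth data, \eqref{P2} is automatic.

\begin{example}[Maxima of smooth functions]\label{ex:max}
Let $f$ be locally Lipschitz and $A=\partial\varphi+N_C$, where $\varphi$ is a
finite sum of functions of the form $\max_i\varphi_i$, and
$C=\bigcap_i\{g_i\le0\}$. We assume that the $\varphi_i$ and $g_i$ are finitely
many convex functions in $C^{1,1}_{\rm loc}(\R^n)$, and that $g_i(y^\circ)<0$ for
all $i$ at some point $y^\circ$. Then $F\subset f-\partial\varphi$. As switching
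functions, take the constraints active at $x(s)$ and the differences
$\varphi_i-\varphi_j$ of pieces of one maximum that are active at $x(s)$. Choose
$U$ so small that nothing else is active in it.

To check~\eqref{P2} for $F$, it suffices to treat one maximum. Write
$a=f(y)-\sum_i\alpha_i\nabla\varphi_i(y)$ and
$a'=f(y')-\sum_j\alpha'_j\nabla\varphi_j(y')$, with convex weights on the active
pieces. Then
\[
a-a'+\sum_{i,j}\alpha_i\alpha_j'\nabla(\varphi_i-\varphi_j)(y')=O(\|y-y'\|),
\]
and $(\varphi_i-\varphi_j)(y)\ge0\ge(\varphi_i-\varphi_j)(y')$ whenever
$\alpha_i\alpha'_j>0$. For the normals, write $-a=\sum_i\alpha_i\nabla g_i(y)$ and
$-a'=\sum_i\alpha'_i\nabla g_i(y')$, with nonnegative weights on the active
constraints. These weights are bounded, because
$\sum_i\alpha_i|g_i(y^\circ)|\le\ip{-a}{y-y^\circ}$. Hence
$\lambda_i=\alpha_i-\alpha_i'$ satisfies~\eqref{P2}.

So \eqref{P} holds as soon as~\eqref{P1} does. This is the case if the switching
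functions are affine, for instance if $C$ is a polyhedron and $\varphi$ is a
smooth function plus a polyhedral one. It is also the case if they are linear
combinations of functions whose gradients at $x(s)$ are linearly independent.
\end{example}

We next record that all velocities available along the solution have the same
component in the direction of motion.

\begin{lemma}[Velocities along the solution]\label{lem:velocity}
For almost every $s\in(0,T)$,
\begin{enumerate}[label=\textnormal{(\roman*)},nosep]
\item $\|\dot x(s)\|\le M$ and $\dot x(s)\in\pi\cQ(x(s))$;
\item $\ip{\pi q-\dot x(s)}{\dot x(s)}=0$ for every $q\in\cQ(x(s))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\dot x(s)=w-\eta$ with $w\in F(x(s))$ and $\eta\in N_C(x(s))$. The function
$t\mapsto\ip\eta{x(t)}$ is maximal at $s$, so $\ip\eta{\dot x(s)}=0$. Hence
$\|\dot x(s)\|^2+\|\eta\|^2=\|w\|^2\le M^2$, which is~(i).

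Now let $s$ be a Lebesgue point of $\dot x$, and let $q\in\cQ(x(s))$.
By~\eqref{H2} and the monotonicity of $N_C$,
\[
\ip{\dot x(t)-\pi q}{x(t)-x(s)}\le\ell M^2(t-s)^2\qquad\text{for a.e. }t.
\]
On each side of $s$ we can let $t\to s$ through such times with
$\dot x(t)\to\dot x(s)$. Dividing by $|t-s|$ gives
$\pm\ip{\dot x(s)-\pi q}{\dot x(s)}\le0$.
\end{proof}

\section{Energy bounds and confinement}\label{sec:energy}

As in~\cite{CS}, we evaluate the normals at the exact projections of the
predicted points. We treat the projection errors as jumps, which makes them enter
the estimates through $S$.

\begin{definition}[Admissible runs and broken interpolants]\label{def:run}
A run is \emph{admissible} if $z_0,\dots,z_{N-1}\in K$. For such a run, set
\[
\widehat z_{k+1}:=\proj_C(z_k+h_kw_k),\qquad
v_k:=\frac{\widehat z_{k+1}-z_k}{h_k},\qquad
\eta_k:=w_k-v_k,\qquad r_k:=z_{k+1}-\widehat z_{k+1}.
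\]
For $t\in[t_k,t_{k+1})$, define
\[
z(t):=z_k+(t-t_k)v_k,\qquad \underline z(t):=z_k,\qquad v(t):=v_k,\qquad
q_\mu(t):=(w_k,\eta_k).
\]
Finally, put $z(T):=z_N$ and $e:=z-x$.
\end{definition}

The properties of the projection give $\eta_k\in N_C(\widehat z_{k+1})$ and,
since $z_k\in C$, also $\|v_k\|\le M$ and $\|\eta_k\|\le M$. Thus $q_\mu$ takes
values in $\cB$, and $v=\pi q_\mu$. On $[t_k,t_{k+1})$ we have $\dot z=v$, and
$z(t)$ is within $Mh$ of both $z_k$ and $\widehat z_{k+1}$. At $t_{k+1}$ the
function $z$ jumps by $r_k$, and $\sum_k\|r_k\|\le S$ by~\eqref{eq:approx}. Since
$z$ and $x_\mu$ agree at the nodes and $x$ is $M$-Lipschitz,
\begin{equation}\label{eq:interp}
\|x_\mu-x\|_\infty\le\|e\|_\infty+Mh.
\end{equation}

The growth of the error is governed by
\[
p(t):=\ip{\dot e(t)}{e(t)}-\ell\|e(t)\|^2,\qquad
\Lambda:=\sup_{0\le a\le b\le T}\int_a^bp(t)\,dt\ \ge0 .
\]
We estimate $p$ through a quantity that compares the run at time $t$ with the
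solution at another time $s$:
\[
\phi(s,t):=\ip{v(t)-\dot x(s)}{z(t)-x(s)}-\ell\|\underline z(t)-x(s)\|^2 .
\]
Put $c_0:=4M^2+2\ell M\diam K$.

\begin{lemma}[Two-time inequality]\label{lem:two}
Consider an admissible run, a time $s$ at which Lemma~\ref{lem:velocity} holds,
and $t\in[0,T)$. Then
\begin{equation}\label{eq:two}
\phi(s,t)\le\ip{\pi q-\dot x(s)}{z(t)-x(s)}+Mh\|q_\mu(t)-q\|_1
\qquad\text{for all }q\in\cQ(x(s)).
\end{equation}
In particular, $\phi(s,t)\le4M^2h$, and $p\le c_0h$ almost everywhere.
\end{lemma}

\begin{proof}
Let $t\in[t_k,t_{k+1})$ and $q=(w,\eta)$. We use~\eqref{H2} at $z_k$ and $x(s)$,
and the monotonicity of $N_C$ at $\widehat z_{k+1}$ and $x(s)$:
\begin{align*}
\ip{w_k-w}{z(t)-x(s)}&\le\ell\|z_k-x(s)\|^2+Mh\|w_k-w\|,\\
-\ip{\eta_k-\eta}{z(t)-x(s)}&\le Mh\|\eta_k-\eta\|.
\end{align*}
The sum is~\eqref{eq:two}. Choosing $q$ with $\pi q=\dot x(s)$ gives
$\phi\le4M^2h$. Finally, with $a:=\|z_k-x(t)\|\le\diam K$, we have
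$p(t)-\phi(t,t)=\ell(a^2-\|e(t)\|^2)\le2\ell a(a-\|e(t)\|)\le2\ell aMh$.
\end{proof}

\begin{proposition}[Energy bound and confinement]\label{prop:energy}
Assume \eqref{H1} and~\eqref{H2}.
\begin{enumerate}[label=\textnormal{(\roman*)},nosep]
\item Every admissible run satisfies
$\|e\|_\infty\le\ee^{\ell T}\bigl(\delta+\sqrt{2\Lambda}\bigr)$ and
$\Lambda\le c_0Th$.
\item Suppose that $K$ contains all points of $C$ within distance $\varrho>0$ of
$x([0,T])$. Then every run with
$\ee^{\ell T}(\delta+\sqrt{2c_0Th})\le\varrho$ is admissible.
\end{enumerate}
\end{proposition}

\begin{proof}
The bound on $\Lambda$ follows from Lemma~\ref{lem:two}. Put
$P(t):=2\int_0^t\ee^{-2\ell s}p(s)\,ds$. For $a\le b$, integration by parts gives
\[
P(b)-P(a)=2\ee^{-2\ell b}\int_a^bp+4\ell\int_a^b\ee^{-2\ell t}\Bigl(\int_a^tp\Bigr)dt
\le2\ee^{-2\ell a}\Lambda\le2\Lambda .
\]
Hence the continuous function $\rho(t):=2\Lambda-P(t)+\min_{[0,t]}P$ is
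nonnegative. On each cell of the mesh, $\ee^{-2\ell t}\|e(t)\|^2-P(t)$ is
constant, so $(\ee^{-2\ell t}\|e(t)\|^2+\rho(t))^{1/2}$ is nonincreasing there. At
$t_{k+1}$ it increases by at most $\|r_k\|$, and at $0$ it is at most
$\|z_0-x_0\|+\sqrt{2\Lambda}$. This proves~(i).

For~(ii), note that $z_0\in K$. If $z_0,\dots,z_k\in K$, then~(i) on the horizon
$t_{k+1}$ gives $\|z_{k+1}-x(t_{k+1})\|\le\varrho$, so $z_{k+1}\in K$.
\end{proof}

\section{The error estimate in the general case}\label{sec:main}

Proposition~\ref{prop:energy} already yields the bound $O(\sqrt h+\delta)$. Its
proof tests~\eqref{eq:two} with a single pair $q$. We now test with all the pairs
among which the run oscillates.

\begin{proposition}[Cancellation of the leading term]\label{prop:cancel}
Assume \eqref{H1} and~\eqref{H2}. Along every sequence of admissible runs with
$h+\delta\to0$, we have $\Lambda/h\to0$.
\end{proposition}

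\begin{proof}
Since the sequence is arbitrary, it suffices to prove the claim for a
subsequence. We omit the index of the sequence. By
Proposition~\ref{prop:energy}, $\|e\|_\infty\to0$. The argument has five steps.

\medskip
\textbf{Step 1}. \emph{The limiting distribution of the selections.}
Pass to a subsequence for which $q_\mu$ generates a Young measure $(\nu_t)$, and
let $\Sigma_t$ be the support of $\nu_t$. We claim that, for almost every $t$,
\begin{equation}\label{eq:nu}
\Sigma_t\subset\cQ(x(t)),\qquad\int_\cB\pi q\,d\nu_t(q)=\dot x(t).
\end{equation}
The set $\mathcal G:=\{(y,y',w,\eta):y,y'\in C,\ w\in F(y),\ \eta\in N_C(y')\}$ is
closed and contains $(z_k,\widehat z_{k+1},w_k,\eta_k)$. So the continuous
function $\psi(t,q):=\dist((x(t),x(t),q),\mathcal G)$ satisfies
$\psi(t,q_\mu(t))\to0$ uniformly. Proposition~\ref{prop:young} now gives the
inclusion. The identity follows from the same proposition and from
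$\|\int_0^b(v-\dot x)\|\le2\|e\|_\infty+S\to0$ for all $b\in[0,T]$.

Let $\cT\subset(0,T)$ be a set of full measure on which~\eqref{eq:nu} and
Lemma~\ref{lem:velocity} hold. Define
\[
\gamma(s,q):=\min_{q'\in\Sigma_s}\|q-q'\|_1 .
\]
This function is bounded and $1$-Lipschitz in $q$. It is measurable in $s$,
because $\gamma(s,q)<r$ exactly when $\nu_s$ charges the open $\|\cdot\|_1$-ball
of radius $r$ about $q$. Hence $s\mapsto\gamma(s,\cdot)$ is Bochner integrable
with values in the separable space of continuous functions on $\cB$.
Proposition~\ref{prop:young} and Lemma~\ref{lem:velocity}(ii) give
\begin{equation}\label{eq:limits}
\int_0^T\gamma(t,q_\mu(t))\,dt\to0,\qquad
\int_0^T|\ip{v(t)-\dot x(t)}{\dot x(t)}|\,dt\to0 .
\end{equation}

\medskip
\textbf{Step 2}. \emph{A restoring velocity in each direction of oscillation.}
For $s\in\cT$, write $d_s(q):=\pi q-\dot x(s)$, so that $\|d_s(q)\|\le3M$ on
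$\cB$. Let $V_s$ be the linear span of $d_s(\Sigma_s)$. By
Lemma~\ref{lem:velocity}(ii), $\dot x(s)\perp V_s$. The space $V_s$ is the range
of the covariance matrix $\int d_sd_s^\top\,d\nu_s$. Let $\lambda(s)>0$ be the
least positive eigenvalue of this matrix, with $\lambda(s):=1$ if $V_s=\{0\}$.
The function $\lambda$ is measurable.

Let $0\ne u\in V_s$. By~\eqref{eq:nu}, $\ip{d_s}u$ has mean zero under $\nu_s$.
Therefore
\[
-\min_{q\in\Sigma_s}\ip{d_s(q)}u\ge\frac12\int|\ip{d_s}u|\,d\nu_s
\ge\frac1{6M\|u\|}\int\ip{d_s}u^2\,d\nu_s\ge\frac{\lambda(s)}{6M}\|u\| .
\]
Fix $R>0$ and put $\cT_R:=\{s\in\cT:R\lambda(s)\ge24M^3\}$. This set does not
depend on the run, and $|[0,T]\setminus\cT_R|\to0$ as $R\to\infty$. We have shown
that
\begin{equation}\label{eq:restore}
s\in\cT_R,\quad u\in V_s,\quad\|u\|\ge Rh
\quad\Longrightarrow\quad\min_{q\in\Sigma_s}\ip{d_s(q)}u\le-4M^2h .
\end{equation}

\medskip
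\textbf{Step 3}. \emph{Comparison with one point of the solution.}
Fix $s\in\cT_R$, and let $u(t)$ be the orthogonal projection of $z(t)-x(s)$ onto
$V_s$. For $q\in\Sigma_s$ we have $d_s(q)\in V_s$, so \eqref{eq:two} reads
\begin{equation}\label{eq:two-u}
\phi(s,t)\le\ip{d_s(q)}{u(t)}+Mh\|q_\mu(t)-q\|_1 .
\end{equation}
If $\|u(t)\|\ge Rh$, then \eqref{eq:restore} and \eqref{eq:two-u} give
$\phi(s,t)\le0$. If $\|u(t)\|<Rh$, take $q\in\Sigma_s$ nearest to $q_\mu(t)$.
Since $\dot x(s)\perp V_s$, for $t$ off the mesh we have
\[
\ip{d_s(q)}{u(t)}=\ip{\pi q}{u(t)}\le\ip{v(t)}{u(t)}+Rh\,\gamma(s,q_\mu(t)),
\qquad\ip{v(t)}{u(t)}=\ip{\dot u(t)}{u(t)}.
\]
Put $W(t):=\frac12\min\{\|u(t)\|^2,R^2h^2\}$. The two cases combine into
\[
\phi(s,t)\le\dot W(t)+(R+M)h\,\gamma(s,q_\mu(t))\qquad\text{for a.e. }t.
\]
The function $W$ takes values in $[0,\frac12R^2h^2]$, is Lipschitz on each cell,
and jumps by at most $Rh\|r_k\|$ in absolute value at $t_{k+1}$. For an interval
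$I\subset[0,T]$, let $S_I$ be the sum of those $\|r_k\|$ for which $t_{k+1}$ is
interior to $I$. Integration gives
\begin{equation}\label{eq:one-point}
\int_I\phi(s,t)\,dt\le\tfrac12R^2h^2+RhS_I+(R+M)h\int_I\gamma(s,q_\mu(t))\,dt
\qquad(s\in\cT_R).
\end{equation}

\medskip
\textbf{Step 4}. \emph{Averaging over the comparison time.}
For a fixed $s$, the difference $\phi(s,t)-p(t)$ contains the term
$\ip{\dot x(t)-\dot x(s)}{e(t)}$, for which we have no $o(h)$ bound. Averaging in
$s$ and $t$ removes this obstacle.

Fix an integer $m\ge1$. For $mh\le T$, divide $[0,T]$ into intervals $I$ of equal
length $\tau\in[mh,2mh]$. We call them windows; they need not be related to the
mesh. For a window $I$ with midpoint $c$, put $b:=(\dot x)_I$ and
$\theta_I:=\int_I\|\dot x-b\|\le2M\tau$. Expanding the inner products and using
$\int_I(\dot x-b)=0$, we obtain
\begin{equation}\label{eq:identity}
\int_I\ip{\dot e}e\,dt-\frac1\tau\int_I\!\int_I\ip{v(t)-\dot x(s)}{z(t)-x(s)}\,ds\,dt
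=-\int_I\ip v{x-x_I}\,dt-\int_I\ip{\dot x-b}{z-z_I}\,dt .
\end{equation}
Since $\|z-z_I\|\le M\tau+S_I$ almost everywhere on $I$, the last integral is at
most $M\tau\theta_I+2M\tau S_I$ in absolute value. For the preceding one, we use
\[
\|x(t)-x_I-(t-c)b\|\le\theta_I,\qquad\int_I(t-c)\,dt=0,\qquad
|\ip{v-b}b|\le|\ip{v-\dot x}{\dot x}|+3M\|\dot x-b\|.
\]
These give
\[
\Bigl|\int_I\ip v{x-x_I}\,dt\Bigr|
\le M\tau\theta_I+\Bigl|\int_I(t-c)\ip{v-b}b\,dt\Bigr|
\le\frac52M\tau\theta_I+\frac\tau2\int_I|\ip{v-\dot x}{\dot x}|\,dt .
\]
For $s,t\in I$ we also have $\|\underline z(t)-x(s)\|\le\|e(t)\|+2M\tau$, and so
$\|\underline z(t)-x(s)\|^2-\|e(t)\|^2\le4M\tau(\|e\|_\infty+M\tau)$. Thus
\eqref{eq:identity} yields
\begin{equation}\label{eq:window}
\int_Ip\,dt\le\frac1\tau\int_I\!\int_I\phi(s,t)\,dt\,ds+\tau\zeta_I,
\end{equation}
where
\[
\zeta_I:=4M\theta_I+2MS_I+\int_I|\ip{v-\dot x}{\dot x}|\,dt
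+4\ell M\tau\bigl(\|e\|_\infty+M\tau\bigr).
\]
There are $T/\tau$ windows, and $\tau\to0$ because $m$ is fixed. By
\eqref{eq:means}, \eqref{eq:limits}, $\sum_IS_I\le S\to0$ and
$\|e\|_\infty\to0$, we have $\sum_I\zeta_I\to0$.

\medskip
\textbf{Step 5}. \emph{Summation over the windows.}
Put $\Gamma_I:=\tau^{-1}\int_I\int_I\gamma(s,q_\mu(t))\,ds\,dt$, and let
$\gamma_I$ be the mean of $s\mapsto\gamma(s,\cdot)$ over $I$. By
\eqref{eq:limits} and~\eqref{eq:means},
\[
\sum_I\Gamma_I\le\int_0^T\gamma(t,q_\mu(t))\,dt
+\sum_I\int_I\max_{q\in\cB}|\gamma(t,q)-\gamma_I(q)|\,dt\longrightarrow0 .
\]
In \eqref{eq:window}, we use \eqref{eq:one-point} for $s\in\cT_R$ and
$\phi\le4M^2h$ for almost every other $s$:
\[
\int_Ip\,dt\le\tfrac12R^2h^2+RhS_I+(R+M)h\Gamma_I+4M^2h\,|I\setminus\cT_R|+\tau\zeta_I .
\]
All terms on the right are nonnegative. Any subinterval of $[0,T]$ consists of
whole windows and at most two pieces of length at most $\tau$, on which
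$p\le c_0h$. Consequently,
\[
\frac\Lambda h\le2c_0\tau+\frac{TR^2}{2m}+RS+(R+M)\sum_I\Gamma_I
+4M^2\bigl|[0,T]\setminus\cT_R\bigr|+2m\sum_I\zeta_I ,
\]
and hence
\[
\limsup\frac\Lambda h\le\frac{TR^2}{2m}+4M^2\bigl|[0,T]\setminus\cT_R\bigr| .
\]
The subsequence was chosen before $R$ and $m$. We conclude by letting
$m\to\infty$ and then $R\to\infty$.
\end{proof}

\begin{theorem}[Trajectory error of order $o(\sqrt h)$]\label{thm:main}
Assume \eqref{H1} and~\eqref{H2}. There is a nondecreasing function
$\omega:(0,\infty)\to[0,\infty)$ with
\[
\lim_{r\downarrow0}\omega(r)=0,\qquad\omega\le\ee^{\ell T}\sqrt{2c_0T}+M\sqrt T,
\]
such that every admissible run satisfies
\[
\|x_\mu-x\|_\infty\le\ee^{\ell T}\Bigl(\|z_0-x_0\|+\sum_k\sqrt{\varepsilon_k}\Bigr)
+\omega(h+\delta)\sqrt h .
\]
The function $\omega$ depends on the data and on the solution $x$, but not on the
mesh, the tolerances or the selections.
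\end{theorem}

\begin{proof}
Let $\omega(r)$ be the supremum of $\ee^{\ell T}\sqrt{2\Lambda/h}+M\sqrt h$ over
the admissible runs with $h+\delta\le r$, and let $\omega(r):=0$ if there is no
such run. The estimate and the bound on $\omega$ follow from \eqref{eq:interp}
and Proposition~\ref{prop:energy}(i). The limit follows from
Proposition~\ref{prop:cancel}.
\end{proof}

For the original problem, admissibility need not be assumed.

\begin{corollary}[No growth or dissipativity condition]\label{cor:canonical}
Let $A=G+N_C$ be as in Section~\ref{sec:prelim}. Suppose that $G$ is upper
semicontinuous on $C$ with nonempty bounded values, and that $f$ is locally
Lipschitz on $C$. Let $x$ solve $\dot x\in f(x)-A(x)$ on $[0,T]$, and let $\ell$
be a Lipschitz constant of $f$ on $K:=\{y\in C:\dist(y,x([0,T]))\le1\}$. Then,
uniformly over all runs,
\[
\|x_\mu-x\|_\infty\le\ee^{\ell T}\delta+o(\sqrt h)\qquad\text{as }h+\delta\to0 .
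\]
\end{corollary}

\begin{proof}
The field $F=f-G$ satisfies~\eqref{H1}, and it satisfies~\eqref{H2} because $G$
is monotone. Apply Proposition~\ref{prop:energy}(ii) and Theorem~\ref{thm:main}.
\end{proof}

\section{First-order estimates for piecewise smooth operators}\label{sec:first}

Under~\eqref{P} we measure the error in a norm with the following property: its
gradient is orthogonal to the normal of a switching surface whenever the error is
almost tangent to that surface. Chattering across the surface then cannot
increase the norm. Norms of this kind appear in~\cite{DI91,DI93,KV}. We give an
explicit one, whose dependence on the normals is easy to control.

\begin{lemma}[An adapted norm]\label{lem:norm}
Let $(a_i)_{i\in\cI}$ be a finite family in $\overline B$. For $J\subset\cI$, let
$d(J)$ be the rank of $(a_i)_{i\in J}$, and let $\Pi_J$ be the orthogonal
projector onto $\{a_i:i\in J\}^\perp$. Let $\sigma\in(0,1]$ be such that every
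nonzero vector $\Pi_Ja_i$ has norm at least $\sigma$. Put $b_0:=0$,
$b_d:=(\sigma/4)^{n-d}$ for $1\le d\le n$, $\kappa:=\frac14(\sigma/4)^n$, and
\[
\Psi(u):=\max_{J\subset\cI}\ \bigl(1+b_{d(J)}^2\bigr)^{1/2}\|\Pi_Ju\| .
\]
Then $\Psi$ is a norm and $\|u\|\le\Psi(u)\le\sqrt2\|u\|$. If $u\ne0$, $J$
attains the maximum, and $\Pi_Ja_i\ne0$, then
\[
|\ip{a_i}{\Pi_Ju}|>\|u-\Pi_Ju\|+2\kappa\|u\| .
\]
\end{lemma}

\begin{proof}
The first assertion holds because $\Pi_\emptyset$ is the identity and $b_d\le1$.
For the second, put $d:=d(J)<n$ and $\xi:=\Pi_Ju$. Comparing $J$ with $\emptyset$
gives $\|u-\xi\|\le b_d\|\xi\|$ and $\|u\|\le\sqrt2\|\xi\|$. The set $J\cup\{i\}$
has rank $d+1$, and
$\|\Pi_{J\cup\{i\}}u\|^2=\|\xi\|^2-\ip{a_i}\xi^2/\|\Pi_Ja_i\|^2$. Comparing $J$
with this set and using $b_d\le\sigma b_{d+1}/4$, we find
\[
\ip{a_i}\xi^2\ge\sigma^2\,\frac{b_{d+1}^2-b_d^2}{1+b_{d+1}^2}\|\xi\|^2
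\ge\frac{\sigma^2b_{d+1}^2}4\|\xi\|^2 .
\]
Hence
$|\ip{a_i}\xi|-\|u-\xi\|\ge\frac14\sigma b_{d+1}\|\xi\|\ge4\kappa\|\xi\|>2\kappa\|u\|$.
\end{proof}

\begin{theorem}[Trajectory error of order one]\label{thm:first}
Assume \eqref{H1}, \eqref{H2} and~\eqref{P}. There is a constant $C_T$ such that
every admissible run satisfies
\[
\|x_\mu-x\|_\infty\le C_T\Bigl(h+\|z_0-x_0\|+\sum_k\sqrt{\varepsilon_k}\Bigr).
\]
\end{theorem}

\begin{proof}
The argument has three steps.

\medskip
\textbf{Step 1}. \emph{Localization.}
Fix $s$, and let $U$, $L$ and $(c_i)$ be given by~\eqref{P}. Let $\Pi_J(y)$ be
the orthogonal projector onto $\{\nabla c_i(y):i\in J\}^\perp$. By~\eqref{P1}, a
subfamily of $(\nabla c_i)_{i\in J}$ that is a basis of the span at $x(s)$
remains one nearby. So $\Pi_J$ is Lipschitz near $x(s)$. Also by~\eqref{P1}, each
$\Pi_J\nabla c_i$ vanishes either everywhere or nowhere in $U$. After shrinking
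$U$, multiplying the $c_i$ by a positive constant and increasing $L$, we may
assume on $U$ that $\|\nabla c_i\|\le1$, that $\nabla c_i$ and $\Pi_J$ are
$L$-Lipschitz, and that Lemma~\ref{lem:norm} applies to $(\nabla c_i(y))$ with
the same $\sigma$, hence the same $\kappa$, for all $y$.

By compactness, $[0,T]$ is a union of finitely many consecutive closed intervals,
each of which $x$ maps into the concentric half of one such ball $U$. By
Proposition~\ref{prop:energy}(i), there is $r_*>0$ such that $h+\delta\le r_*$
implies, for each of these balls, that $L\|e\|_\infty\le\kappa$ and that
$\|e\|_\infty+Mh$ is less than half the radius. For $h+\delta>r_*$ the theorem
follows from \eqref{eq:interp} and Proposition~\ref{prop:energy}(i). So assume
$h+\delta\le r_*$, and fix one of the intervals, say $[s_0,s_1]$.

\medskip
\textbf{Step 2}. \emph{A differential inequality.}
Let $\psi(t)$ be the norm of $e(t)$ given by Lemma~\ref{lem:norm} for the vectors
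$a_i:=\nabla c_i(x(t))$. On each cell of the mesh, $\psi$ is a maximum of
finitely many Lipschitz functions. Thus, at almost every $t$, its derivative
equals that of any function attaining the maximum. Fix such a time
$t\in(t_k,t_{k+1})$ at which Lemma~\ref{lem:velocity} holds, and suppose that
$\psi(t)>\sqrt2Mh/\kappa$. Then $Mh<\kappa\|e(t)\|$. Let $J$ attain the maximum,
and put $\xi:=\Pi_J(x(t))e(t)\ne0$.

Let $y$ be $z_k$ or $\widehat z_{k+1}$. The points $y$ and $z(t)$ lie in $U$, we
have $\|y-x(t)\|\le2\|e(t)\|$, and
\[
|c_i(y)-c_i(x(t))-\ip{a_i}\xi|\le Mh+L\|e(t)\|^2+\|e(t)-\xi\|
\le2\kappa\|e(t)\|+\|e(t)-\xi\| .
\]
By Lemma~\ref{lem:norm}, either $\ip{a_i}\xi=0$, or $c_i(y)-c_i(x(t))$ is nonzero
and has the sign of $\ip{a_i}\xi$. In both cases, the numbers given by~\eqref{P2}
for $y$ and $y'=x(t)$ satisfy $\lambda_i\ip{a_i}\xi\ge0$.

Write $\dot x(t)=w-\eta$ with $(w,\eta)\in\cQ(x(t))$. Apply~\eqref{P2} to the
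pair $w_k,w$ with $y=z_k$, and to the pair $-\eta_k,-\eta$ with
$y=\widehat z_{k+1}$. This gives $\ip{\dot e(t)}\xi\le4L\|e(t)\|\,\|\xi\|$. Since
$t\mapsto\Pi_J(x(t))$ is $LM$-Lipschitz, we conclude that
\[
\dot\psi(t)\le\sqrt2\,(M+4)L\|e(t)\|\le L'\psi(t),\qquad L':=\sqrt2\,(M+4)L .
\]

\medskip
\textbf{Step 3}. \emph{Integration.}
By Step~2, the function $\ee^{-L'(t-s_0)}\max\{\psi(t),\sqrt2Mh/\kappa\}$ is
nonincreasing on each cell within $[s_0,s_1]$. At $t_{k+1}$ it increases by at
most $\sqrt2\|r_k\|$. Therefore
\[
\sup_{[s_0,s_1]}\|e\|\le\sqrt2\,\ee^{L'(s_1-s_0)}\bigl(\|e(s_0)\|+Mh/\kappa+S\bigr).
\]
The intervals are finite in number and do not depend on the run. Applying this
bound to each in turn and using~\eqref{eq:interp} finishes the proof.
\end{proof}

\begin{remark}[The elastic network]
The network in \cite[Section~7]{CS} has a polynomial field on an orthant, so
\eqref{P} holds by Example~\ref{ex:max}. The sparse allocation tested there has a
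single nonzero tolerance $c^2Th^2$, so $S=c\sqrt T\,h$. Theorem~\ref{thm:first}
thus proves the first order observed in that experiment, for which
\eqref{eq:CS} gives order $1/2$.
\end{remark}

\section{Optimality of the estimates}\label{sec:sharp}

In the two theorems below, $T=1$, $C$ is the whole space, and $A=\partial\varphi$
for a finite convex function $\varphi$. A \emph{gradient run} is a run with
$z_0=x_0$, zero tolerances, and $w_k\in f(z_k)-A_0(z_k)$. Such a run uses the
gradient of $\varphi$ where it exists and a limit of gradients elsewhere.
Gradient runs exist on every mesh.

In all our examples, chattering in a coordinate $Y$ drives a slow drift in
another coordinate $X$. That discrete subgradient dynamics can move away from a
nonstrict minimum at which the flow is stable was observed in~\cite{JL}. The next
lemma quantifies the drift on an arbitrary mesh.

\begin{lemma}[Drift caused by chattering]\label{lem:drift}
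Let $h_0,\dots,h_{N-1}>0$ have sum $\lambda$, and let $a\ge0$. Suppose that real
numbers $X_k,Y_k$ satisfy $|Y_N|\le\lambda/4$ and, for $0\le k<N$,
\[
h_k\le|Y_{k+1}-Y_k|\le2h_k,\qquad X_{k+1}\ge X_k,\qquad
X_{k+1}\ge X_k+ah_k\ \text{ if }|Y_k|>\frac\lambda{8N}.
\]
Then $X_N-X_0\ge a\lambda/6$.
\end{lemma}

\begin{proof}
Let $\lambda_1$ be the total length of the steps with $|Y_k|>\lambda/(8N)$. The
increment $|Y_{k+1}|-|Y_k|$ is at least $-2h_k$ on these steps, and at least
$h_k-\lambda/(4N)$ on the others. Summing gives
$\lambda/4\ge-2\lambda_1+(\lambda-\lambda_1)-\lambda/4$, that is,
$\lambda_1\ge\lambda/6$.
\end{proof}

\begin{theorem}[Lower bounds in the plane]\label{thm:lower}
Let $\beta_j\ge0$ satisfy $\sum_{j\ge1}\beta_j^2\le1$. On $\R^2$, take $f=0$,
$x_0=0$ and
\[
\varphi(X,Y):=|Y|+\sum_{j\ge1}\max\bigl\{\beta_j^2|Y|-2^{-j}\beta_jX,\ 0\bigr\}.
\]
If $4^{j-1}<N\le4^j$, then every gradient run on every mesh with $N$ steps
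satisfies
\[
\|x_\mu-x\|_\infty\ge\frac{\beta_j}{12\sqrt N}.
\]
In particular, the following hold.
\begin{enumerate}[label=\textnormal{(\roman*)},nosep]
\item For every positive function $\omega_0$ with $\omega_0(r)\to0$ as
$r\downarrow0$, one can choose $(\beta_j)$ so that the error of gradient runs on
uniform meshes is not $O(\omega_0(h)\sqrt h)$.
\item For $\beta_j=1/(2j)$, the error is at least $1/(24\sqrt N\log_2N)$ for all
$N\ge2$.
\end{enumerate}
\end{theorem}

\begin{proof}
The function $\varphi$ is convex, Lipschitz and minimal at the origin, so
$x\equiv0$. It is not differentiable on the line $Y=0$, and
$1\le|\partial_Y\varphi|\le2$ wherever it is differentiable. Every summand is
nonincreasing in $X$. Hence the nodes $z_k=(X_k,Y_k)$ satisfy
$h_k\le|Y_{k+1}-Y_k|\le2h_k$ and $X_{k+1}\ge X_k$, and the $j$th summand gives
\[
X_{k+1}\ge X_k+2^{-j}\beta_jh_k\qquad\text{if }\beta_j|Y_k|>2^{-j}X_k .
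\]
Suppose that the error is less than $\beta_j/(12\sqrt N)$. Then $\beta_j>0$,
$|Y_N|\le1/4$, and $2^{-j}X_k\le\beta_j/(8N)$ for all $k$, because
$2^{-j}\le N^{-1/2}$. So Lemma~\ref{lem:drift} applies with $\lambda=1$ and
$a=2^{-j}\beta_j\ge\beta_j/(2\sqrt N)$. It gives $X_N\ge\beta_j/(12\sqrt N)$, a
contradiction.

For~(i), choose $j_1<j_2<\cdots$ with $\omega_0(4^{-j_i})\le4^{-i}$. Set
$\beta_{j_i}:=2^{-i}$, and $\beta_j:=0$ for the other indices. For
$h=4^{-j_i}$, the error divided by $\omega_0(h)\sqrt h$ is at least $2^i/12$.
For~(ii), note that $j\le\log_2N$.
\end{proof}

These functions have infinitely many pieces. In dimension three, four polynomial
pieces are enough to exclude every order above $1/2$. For an integer $m\ge1$ and
$y=(X,Y,Z)$, put
\[
\psi_m(y):=\max\{Y,\ -Y,\ 2Y-Z^mX,\ -2Y-Z^mX\},\qquad\chi_m(y):=m(1+\|y\|^2)^m .
\]
The Hessian of $Z^mX$ has norm at most $m^2\|y\|^{m-1}$, and the eigenvalues of
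the Hessian of $\chi_m$ are at least $2m^2(1+\|y\|^2)^{m-1}$. So $\psi_m+\chi_m$
is a maximum of four convex polynomials.

\begin{theorem}[Lower bounds for piecewise polynomial data]\label{thm:poly}
Let $\varphi=\psi_m+\chi_m$, and consider gradient runs on uniform meshes.
\begin{enumerate}[label=\textnormal{(\roman*)},nosep]
\item Let $f=(0,0,1)+\nabla\chi_m$ and $x_0=0$. There is $c>0$ such that
$\|x_\mu-x\|_\infty\ge c\,h^{(m+1)/(2m+1)}$ for all small $h$.
\item Let $m=1$, $f=\nabla\chi_1$ and $x_0=(0,0,\sqrt h)$. Then
$\|x_\mu-x\|_\infty\ge\sqrt h/16$.
\end{enumerate}
\end{theorem}

\begin{proof}
The pieces $\pm Y$ are active on the $Z$-axis. Hence $x(t)=(0,0,t)$ in~(i), and
$x\equiv x_0$ in~(ii). A gradient run uses the gradient of an active piece, so
$h\le|Y_{k+1}-Y_k|\le2h$ and
\[
X_{k+1}=X_k+h\alpha_kZ_k^m,\qquad Z_{k+1}=Z_k+h\bigl(b+\alpha_kmZ_k^{m-1}X_k\bigr).
\]
Here $b=1$ in~(i) and $b=0$ in~(ii), while $\alpha_k\in\{0,1\}$ equals $1$
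whenever $|Y_k|>Z_k^mX_k$. By induction, $X_k$ is nonnegative and nondecreasing,
and $Z_k\ge Z_0+bt_k$. Write $\Delta:=\|x_\mu-x\|_\infty$, so that
$X_k\le\Delta$ and $|Y_k|\le\Delta$.

For~(i), let $h$ be small, and choose a mesh point $\lambda\le1/2$ between
$h^{1/(2m+1)}$ and $2h^{1/(2m+1)}$. Suppose that $\Delta\le\lambda/4$ and
$(3\lambda)^m\Delta\le h/8$. For $t_k\in[\lambda,2\lambda]$ we then have
$\lambda\le Z_k\le3\lambda$ and $Z_k^mX_k\le h/8$. Lemma~\ref{lem:drift}, applied
to the $\lambda/h$ steps of this interval with $a=\lambda^m$, gives
$\Delta\ge\lambda^{m+1}/6$. In every case,
\[
\Delta\ge\min\Bigl\{\frac\lambda4,\ \frac h{8(3\lambda)^m},\ \frac{\lambda^{m+1}}6\Bigr\}
\ge c\,h^{(m+1)/(2m+1)} .
\]

For~(ii), suppose that $\Delta<\sqrt h/16$. Then $\sqrt h\le Z_k\le2\sqrt h$ and
$Z_kX_k\le h/8$. Lemma~\ref{lem:drift} with $\lambda=1$ and $a=\sqrt h$ gives
$\Delta\ge\sqrt h/6$, a contradiction.
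\end{proof}

In~(i), the switching functions of Example~\ref{ex:max} are linear combinations
of $Y$ and $Z^mX$, whose gradients are independent at $x(s)$ for every $s>0$. So
\eqref{P2} holds throughout, and \eqref{P1} fails only at $s=0$. In~(ii), the
operator and the perturbation are fixed and only the initial state varies. Thus
the function $\omega$ of Theorem~\ref{thm:main} cannot be chosen uniformly over a
compact set of initial states.

\begin{remark}[The tolerances and the dimension]
The term $\delta$ is optimal as well. For $C=\R$, $F=0$ and $z_0\ge x_0$, the run
$z_{k+1}=z_k+\sqrt{\varepsilon_k}$ has error exactly $\delta$. So $S\to0$ is the
weakest condition on the tolerances that guarantees convergence. It is strictly
weaker than $E\to0$: a single tolerance $\sqrt h$ on a uniform mesh gives
$S=h^{1/4}$ and $E=h^{-1/2}$.

Finite dimension is essential, as a standard example from nonsmooth optimization
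shows; compare~\cite{BFGT}. On the Hilbert space of square-summable sequences,
with unit vectors $\mathbf e_i$, let $\varphi(u)=\sup_iu_i$, $f=0$ and $x_0=0$.
Then $x\equiv0$. At $z_k=-h(\mathbf e_1+\dots+\mathbf e_k)$, the vector
$\mathbf e_{k+1}$ is a subgradient. These points therefore form a run, and
$\|z_N\|=\sqrt{Th}$.
\end{remark}

\section{Conclusions and future research}\label{sec:conc}

For a fixed solution in finite dimension and an exact initial state, the
catching-up scheme has error $o(\sqrt h)+O(S)$, and neither term can be improved
under the standing assumptions. The error is $O(h+S)$ when the discontinuities
are described by switching functions of constant rank. The function $\omega$ comes
from a compactness argument and is not explicit. By Section~\ref{sec:sharp}, its
decay cannot be bounded in terms of $n$, $T$, $M$, $\ell$ and $\diam K$ alone.

Two questions remain open. In Theorem~\ref{thm:lower}, the lower bounds on the
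normalized error are square-summable over the scales $h=4^{-j}$, and we do not
know whether some summability over scales holds for every problem in $\R^n$. We
also do not know whether Theorem~\ref{thm:main} extends to moving constraint
sets.

\end{document}
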